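# Two Derivatives and a Chain Rule for the Wasserstein GAN Loss

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the function that a Wasserstein GAN tries to minimize. How much of calculus can be trusted on it? A generator $g_\theta$ maps a latent variable $Z\sim p$ to a distribution $\mathbb P_\theta$, and training seeks to decrease the Earth Mover distance to the data,
$$F(\theta)=W(\mathbb P_r,\mathbb P_\theta).$$

Arjovsky, Chintala and Bottou [1, Theorem 1] showed that, for suitably Lipschitz generators, $F$ is continuous everywhere and differentiable almost everywhere. Every Lipschitz function has these properties, and they say little about optimization. The gradient of a Lipschitz function at one point need not resemble its gradient at nearby points, and its subgradients need not obey a chain rule.

Nothing more can hold for all Lipschitz generators, since $\mathbb P_r=\delta_0$ and $g_\theta(z)=\phi(\theta)\ge0$ give $F=\phi$. For neural networks one can hope for more. The stronger results that we know of regularize the problem, take one distribution to be discrete, or require a differentiable cost and model (Section 4). The difficulty is that the cost $|x-y|$ has a corner at $x=y$, which is where training tries to bring the mass.

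We work with the exact loss and allow rectifiers, continuous data and overlapping supports. Our contributions are the following.

- In Section 2, we double the order of differentiability. For networks with a free output bias, $F$ is **twice differentiable almost everywhere** and its gradient has locally bounded variation. This holds for every data distribution once the latent dimension is at least two below the ambient dimension. We also show that our general theorem fails without a dimension condition.
- In Section 3, we describe how gradients behave near **every** parameter, with no condition on dimensions or biases. The loss is semismooth and satisfies the chain rule along all absolutely continuous curves. Its gradient is continuous outside countably many Lipschitz hypersurfaces. As a consequence, bounded runs of stochastic training with exact transport have stationary accumulation points.

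## 2 Different Kinds of Smoothness

Let $\theta\in\mathbb R^d$, let $p$ be a distribution on $\mathbb R^k$, and let $g:\mathbb R^d\times\mathbb R^k\to\mathbb R^n$. Throughout, $\mathbb P_r$ is a distribution on $\mathbb R^n$ with a finite first moment, and $|\cdot|$ is the Euclidean norm. Writing $\Pi$ for the couplings of $p$ and $\mathbb P_r$, Kantorovich–Rubinstein duality gives
$$F(\theta)=\min_{\gamma\in\Pi}\int|g_\theta(z)-y|\,d\gamma=\max_{\operatorname{Lip}f\le1}\ \mathbb E f(g_\theta(Z))-\int f\,d\mathbb P_r .$$
An optimal plan $\gamma$ and an optimal critic $f$ form an *optimal pair*. They satisfy $f(g_\theta(z))-f(y)=|g_\theta(z)-y|$ for $\gamma$-almost every $(z,y)$.

We use the following notions for a locally Lipschitz function $F$.

- The *Clarke subdifferential* $\partial F(\theta)$ is the convex hull of the limits of $\nabla F(\theta_j)$ with $\theta_j\to\theta$. It is unchanged if the $\theta_j$ must avoid a given null set [2, Theorem 2.5.1]. The Clarke Jacobian $\partial g$ is defined in the same way.
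- $F$ is *strictly differentiable* at $\theta$ if $\partial F(\theta)$ is a single point. The gradient then exists at $\theta$ and is continuous there, relative to its domain.
- $F$ is *semismooth* [3] if, at every $\theta$, it has all one-sided directional derivatives and
$$\sup_{G\in\partial F(\theta+h)}|F(\theta+h)-F(\theta)-\langle G,h\rangle|=o(|h|).$$
- $F$ is *twice differentiable* at $\theta$ if it is differentiable there and, for some symmetric matrix $Q$,
$$\sup_{G\in\partial F(\theta+h)}|G-\nabla F(\theta)-Qh|=o(|h|).$$
By the mean value theorem for $\partial F$, this implies
$$F(\theta+h)=F(\theta)+\langle\nabla F(\theta),h\rangle+\tfrac12\langle Qh,h\rangle+o(|h|^2).$$

**Example 1 (Parallel lines with more room).** Extending the example of [1], let $Z\sim U[0,1]$, let $g_\theta(z)=(\theta,z)$ with $\theta\in\mathbb R^m$, and let $\mathbb P_r=\mathbb P_0$. Then $F(\theta)=|\theta|$. The natural bound on its curvature is $1/|\theta|$, which is locally integrable exactly when $m\ge2$.

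In this example the supports meet for a single parameter. When the data have full support, they meet for every parameter. Even so, two spare dimensions are enough.

Assumption 1 in Appendix B asks that $p$ have light tails, that $g$ be a difference of convex functions with controlled growth, and that varying $\theta$ spread each sample over $\mathbb R^n$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $k\le n-2$, or that the support of $\mathbb P_r$ is bounded and has upper box dimension less than $n-1$. Then:*

1. *$F$ is locally Lipschitz and $\nabla F$ has locally bounded variation. That is, the distributional Hessian of $F$ is a Radon measure.*
2. *$F$ is twice differentiable almost everywhere.*
3. *Statements 1–2 fail without the dimension condition. For $n=k=1$, Assumption 1 allows a loss with no second-order expansion at any point.*

*Proof.* See Appendix C. ∎

The next corollary covers the usual architectures. By a *feedforward network* we mean a composition of affine layers, whose weights and biases are coordinates of $\theta$, with max pooling and the nonlinearities ReLU, leaky ReLU, ELU, GELU, tanh, sigmoid or softplus. It has a *free output bias* if it ends with an affine layer, optionally followed by tanh, whose bias consists of $n$ parameters used nowhere else.

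**Corollary 1.** *Let $g$ be a feedforward network.*

1. *If it has a free output bias and $p$ is Gaussian or compactly supported, Assumption 1 holds. Hence, if $k\le n-2$, the loss is twice differentiable almost everywhere for every $\mathbb P_r$.*
2. *If $p$ has a density and a finite first moment, Assumption 2 of the next section holds.*

*Proof.* See Appendix C. ∎

## 3 Transport Gradients

A training trajectory can stay inside a null set, so we also need statements that hold at every parameter. These require a usable notion of gradient. Differentiating the critic, as in [1, Theorem 3], can be impossible at every $\theta$ [4]. Differentiating the cost along the plan also fails.

**Example 2 (A spinning circle; compare [5, Section 5.1]).** Let $Z\sim U[0,2\pi]$, $g_\theta(z)=(\cos(z+\theta),\sin(z+\theta))$ and $\mathbb P_r=\mathbb P_0$. Then $F\equiv0$. The optimal plan moves no mass, and integrating subgradients of the cost along it can produce any number in $[-1,1]$.

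We therefore use the plan where mass moves and the critic where it does not. We work under Assumption 2, which asks that $p$ have a density and that $g$ be piecewise analytic, with integrable Lipschitz constants.

Fix $\theta$, and let $T(z)$ be the range of $A(z)=D_zg_\theta(z)$. For a 1-Lipschitz $f$ and almost every $z$, we have $|\langle\nabla(f\circ g_\theta)(z),w\rangle|\le|A(z)w|$ for all $w$. So there is a unique *tangential gradient* $\tau_f(z)\in T(z)$ with
$$A(z)^\top\tau_f(z)=\nabla(f\circ g_\theta)(z),$$
and $|\tau_f(z)|\le1$.

Take an optimal pair $(\gamma,f)$ and a measurable choice $J(z)$ of the $\theta$-block of an element of $\partial g(\theta,z)$. Where $g$ is smooth, $J=D_\theta g$. We call
$$G=\int J(z)^\top\xi(z,y)\,d\gamma,\qquad \xi(z,y)=\begin{cases}\dfrac{g_\theta(z)-y}{|g_\theta(z)-y|}&\text{if }g_\theta(z)\ne y,\\[2mm] \tau_f(z)&\text{if }g_\theta(z)=y,\end{cases}\tag{1}$$
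a *transport gradient* at $\theta$.

Let $\mathcal D(\theta)$ be the convex hull of all limits of transport gradients at points $\theta_j\to\theta$, constant sequences included. Transport gradients are locally bounded, so $\mathcal D$ has a closed graph and nonempty compact convex values.

**Theorem 2.** *Let Assumption 2 hold, with $\mathbb P_r$, $k$ and $n$ arbitrary. Then:*

1. *$F$ is semismooth and $\partial F\subset\mathcal D$. Moreover, at every $\theta$,*
$$\sup_{G\in\mathcal D(\theta+h)}|F(\theta+h)-F(\theta)-\langle G,h\rangle|=o(|h|).\tag{2}$$
2. *For $1\le m\le d$, the set $S_m=\{\theta:\dim\mathcal D(\theta)\ge m\}$ is covered by countably many Lipschitz graphs of dimension $d-m$. Outside $S_1$, $F$ is strictly differentiable and every transport gradient equals $\nabla F$.*
3. *For every absolutely continuous curve $\theta(t)$ and almost every $t$,*
$$\tfrac{d}{dt}F(\theta(t))=\langle G,\dot\theta(t)\rangle\quad\text{for all }G\in\mathcal D(\theta(t)).$$
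4. *Statement 1 fails if "piecewise analytic" is replaced by "$C^\infty$".*

*Proof.* See Appendix C. ∎

In the terminology of [6], statement 3 says that $F$ is path differentiable and that $\mathcal D$ is a conservative field for it. The dimensions in statement 2 are optimal, as Example 1 shows after adding $d-m$ idle parameters.

Now consider training with exact transport. At $\theta_i$, choose an optimal pair $(\gamma_i,f_i)$ and $J_i$ measurably, draw $(z_i,y_i)\sim\gamma_i$, and set
$$\theta_{i+1}=\theta_i-\lambda_iJ_i(z_i)^\top\xi_i(z_i,y_i).$$

**Corollary 2.** *Let Assumption 2 hold with square-integrable Lipschitz constants. Let $\lambda_i>0$, $\sum\lambda_i=\infty$ and $\sum\lambda_i^2<\infty$. Almost surely, if the iterates are bounded, they have an accumulation point $\theta^*$ with $0\in\mathcal D(\theta^*)$.*

*Proof.* See Appendix C. ∎

## 4 Related Work

Several lines of work strengthen the regularity results of [1].

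- **Regularized and discrete problems.** Sanjabi et al. [7] prove convergence to stationarity for regularized transport. Houdard et al. [4] show that the gradient formula of [1] can be vacuous, and give valid formulas in entropic and semi-discrete settings. Second derivatives in the semi-discrete setting are studied in [8]. Tanguy [9] proves path differentiability of a sliced minibatch loss for a discrete input distribution, and identifies that restriction as the main limitation of the analysis.
- **Smooth costs.** The closest result to Theorem 2 is due to Le [5]. It computes the Clarke subdifferential for general marginals when the composite cost is continuously differentiable in $\theta$. Its assumptions explicitly exclude $W_1$ and nonsmooth models, and Theorem 2 covers both. At second order, a cost that is uniformly $C^2$ in $\theta$ gives a semiconcave loss, to which Alexandrov's theorem applies. This classical argument reaches $W_1$ for smooth generators with separated supports. Theorem 1 needs no separation.
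- **Tangential calculus.** Tangential gradients of Lipschitz functions and their weak continuity were developed for $W_1$ by Bouchitté, Champion and Jimenez [10]. Arroyo-Rabasa, Aussedat and Bouchitté [11] show that tangential velocities are exactly those along which a measure moves differentiably in the Kantorovich–Rubinstein norm. We borrow the split into tangential and normal motion. Our task is to control optimal pairs at nearby parameters against an arbitrary target.
- **Nonsmooth analysis.** Property (2) is Norkin's generalized differentiability [12]. It is known to imply the chain rule [13] and strict differentiability almost everywhere (see [14]). The covering argument for $S_m$ is of a standard kind; see [15]. We also use the composition rule for differences of convex functions [16] and the usual saddle point envelope argument [17]. The new content of Theorem 2 is that the Wasserstein loss satisfies (2).

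## 5 Conclusion

For standard generators, the exact Wasserstein GAN loss is semismooth everywhere and obeys a chain rule. With a free output bias and two spare dimensions, it is also twice differentiable almost everywhere. We do not know whether Theorem 1 extends to $k=n-1$ for arbitrary data, or to all dimensions when $p$ is Gaussian. Our results do not address minibatch or approximate critics.

## Appendix A. Why the corner does little harm

This appendix is motivation only.

Freezing an optimal plan bounds the curvature of $F$ from above by roughly $\int|g_\theta(z)-y|^{-1}d\gamma$. A fixed data point lies within distance $r$ of a $k$-dimensional model for about a fraction $r^{n-k}$ of the parameters. If $n-k\ge2$, the curvature bound is therefore integrable in $\theta$. A one-sided integrable bound makes the Hessian a measure.

Theorem 2 concerns all parameters, so averaging is unavailable. After a step of size $t$, some mass travels a distance of order $t$, and its directions may oscillate. For samples that slide along the model, the oscillations cancel because they are gradients of converging critics. For samples that leave the model, oscillation would raise the cost by an amount of order $t$, and duality leaves no room for that increase.

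## Appendix B. Assumptions

**Assumption 1.** We have $\mathbb Ee^{c|Z|}<\infty$ for all $c>0$. For every open ball $B\subset\mathbb R^d$ there is $C>0$ such that:

(a) For every $R\ge1$, each coordinate of $g$ is, on $B\times\{|z|<R\}$, a difference of two convex functions bounded in absolute value by $e^{CR}$.

(b) For all $z,y$ and $s>0$, we have $\operatorname{Leb}\{\theta\in B:|g_\theta(z)-y|<s\}\le e^{C(1+|z|)}s^n$.

**Assumption 2.** The distribution $p$ has a Lebesgue density, and $\mathbb E|g_0(Z)|<\infty$. Moreover:

(a) The map $g$ is *piecewise analytic*. This means that it is continuous and that, on a neighborhood of any point, there are finitely many real analytic maps such that $g$ agrees with at least one of them at each point.

(b) For every open ball $B\subset\mathbb R^d$ there is a continuous $L\in L^1(p)$ such that $\theta\mapsto g_\theta(z)$ is $L(z)$-Lipschitz on $B$ for every $z$.

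## Appendix C. Proofs

### Proof of Theorem 1

Fix an open ball $B$. A convex function bounded in absolute value by $b$ is $2b$-Lipschitz on the points at distance at least one from the boundary of its domain. Applying Assumption 1(a) to larger balls and increasing $C$, we may thus assume that $g$ is $e^{CR}$-Lipschitz on $B\times\{|z|<R\}$ for all $R\ge1$.

Put $L(z)=e^{C(1+|z|)}$. Then $g_\theta(z)$ is $L(z)$-Lipschitz in $\theta\in B$, and $F$ is $\mathbb EL(Z)$-Lipschitz there. Define
$$M(\theta,r)=\sup_{\gamma\in\Pi}\int L(z)\,\mathbf 1\{|g_\theta(z)-y|<rL(z)\}\,d\gamma,\qquad K(\theta,s)=\int_s^\infty\frac{M(\theta,r)}{r^2}\,dr,$$
and write $K(\theta)=K(\theta,0)$. The function $M$ is lower semicontinuous, nondecreasing in $r$, and bounded by $\mathbb EL(Z)$. It also satisfies
$$M(\theta',r)\le M(\theta,r+|\theta'-\theta|).\tag{3}$$

**Step 1: $K\in L^1(B)$.** It suffices to show that $\int_BM(\theta,r)\,d\theta=O(r^{1+\kappa})$ as $r\to0$, for some $\kappa>0$.

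Suppose $k\le n-2$. For $r<1\le R$, take an $r$-net $(z_i)$ of $\{|z|<R\}$ with at most $(3R/r)^k$ points. For a constant $C_1$,
$$M(\theta,r)\le e^{C_1R}\sum_i\mathbb P_r\{y:|g_\theta(z_i)-y|<e^{C_1R}r\}+\mathbb E[L(Z);|Z|\ge R].$$
By Fubini's theorem and Assumption 1(b), the first term has integral over $B$ at most $e^{C_2R}r^2$, for some $C_2>0$. The second term is $O(e^{-3C_2R})$ by the moment condition. Choosing $R=\log(1/r)/(2C_2)$ gives $O(r^{3/2})$.

In the other case, there is $a<n-1$ such that, for small $r$, the support of $\mathbb P_r$ is covered by at most $r^{-a}$ balls of radius $r$. Call their centers $y_i$. Since $L\ge1$,
$$M(\theta,r)\le\sum_i\mathbb E\big[L(Z)\mathbf 1\{|g_\theta(Z)-y_i|<2rL(Z)\}\big].$$
By Assumption 1(b) and the moment condition, the integral over $B$ is $O(r^{n-a})$.

**Step 2: a one-sided expansion.** For each $z$, use Assumption 1(a) with $R=\lfloor|z|\rfloor+1$ to write the coordinates of $g$ as $a_i-b_i$. Set
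$$c=\sum_i(a_i+b_i),\qquad\Gamma(\theta)=\mathbb E\,c(\theta,Z),\qquad U=F-\Gamma.$$
The function $\Gamma$ is finite and convex on $B$.

Call $\theta$ *good* if $K(\theta)<\infty$, both $U$ and $\Gamma$ are differentiable at $\theta$, and all $a_i(\cdot,z),b_i(\cdot,z)$ are differentiable at $\theta$ for $p$-almost every $z$. Almost every $\theta\in B$ is good, by Step 1 and the theorems of Rademacher and Fubini.

Let $\theta$ be good, let $\theta+u\in B$, and put $J=D_\theta g_\theta(z)$. The first-order remainders of $a_i$ and $b_i$ are nonnegative, so
$$|g_{\theta+u}(z)-g_\theta(z)-Ju|\le c(\theta+u,z)-c(\theta,z)-\langle\nabla_\theta c(\theta,z),u\rangle.\tag{4}$$
The gradient on the right is $p$-integrable by the bound on $c$.

Let $\gamma$ be optimal at $\theta$, and put $\varrho=|g_\theta(z)-y|/L(z)$. Since $K(\theta)<\infty$, we have $\varrho>0$ $\gamma$-almost everywhere. For vectors $x\ne0$ and $w$,
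$$|x+w|\le|x|+\langle x/|x|,w\rangle+2\min(|w|,|w|^2/|x|).$$
With $x=g_\theta(z)-y$ and $w=Ju$, the minimum is at most
$$L(z)\min(|u|,|u|^2/\varrho)=L(z)|u|^2\int_{|u|}^\infty\mathbf 1\{\varrho<r\}\frac{dr}{r^2}.$$

Use $\gamma$ as a competitor at $\theta+u$ and apply (4). For a vector $G$ independent of $u$, we obtain
$$U(\theta+u)\le U(\theta)+\langle G,u\rangle+2|u|^2K(\theta,|u|).\tag{5}$$
The last term is $O(|u|^2)$ and $U$ is differentiable at $\theta$, so $G=\nabla U(\theta)$.

**Step 3: statement 1.** Let $e$ be a unit vector. Add (5) for $u=\pm te$, divide by $t^2$, integrate against a nonnegative test function, and let $t\to0$. This shows that $4K-\partial_e^2U$ is a nonnegative distribution, hence a Radon measure. By Step 1 and polarization, all second derivatives of $U$ are Radon measures. The same holds for the convex function $\Gamma$, and hence for $F$.

**Step 4: statement 2.** We use the Calderón–Zygmund theorem [18, Theorem 3.83]: a function of locally bounded variation is differentiable in the $L^1$ sense almost everywhere, and its differential is the density of the absolutely continuous part of its derivative. Thus, for almost every good $\theta$, there is a symmetric $Q$ such that
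$$\omega(\theta')=\nabla U(\theta')-\nabla U(\theta)-Q(\theta'-\theta)$$
has mean norm $o(\rho)$ over the ball $B_\rho(\theta)$. Fix such a $\theta$. We upgrade this mean bound to a uniform one.

Since $M(\theta,r)/(2r)\le\int_r^{2r}M(\theta,s)s^{-2}ds$ and $K(\theta)<\infty$, we have $M(\theta,r)=o(r)$. For $\theta'\in B_{2\rho}(\theta)$, use (3) and split the integral at $r=2\rho$ to get
$$K(\theta',s)\le M(\theta,4\rho)/s+2K(\theta).$$
Now add (5) at two good points $\theta',\theta''\in B_{2\rho}(\theta)$. With $u=\theta'-\theta''$ and $C_3=8K(\theta)+\|Q\|$, this gives
$$\langle\omega(\theta')-\omega(\theta''),u\rangle\le4M(\theta,4\rho)|u|+C_3|u|^2.\tag{6}$$

Fix $\lambda\in(0,1/3)$. Let $\theta'\in B_\rho(\theta)$ be good with $\omega(\theta')\ne0$, and put $e=\omega(\theta')/|\omega(\theta')|$. The ball of radius $\lambda\rho$ centered at $\theta'-2\lambda\rho e$ lies in $B_{2\rho}(\theta)$ and occupies a fixed fraction of it. It therefore contains a good $\theta''$ with $|\omega(\theta'')|=o(\rho)$, uniformly in $\theta'$. As $\langle e,u\rangle\ge\lambda\rho$ and $|u|\le3\lambda\rho$, (6) yields
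$$|\omega(\theta')|\le o(\rho)+9C_3\lambda\rho.$$
Since $\lambda$ is arbitrary, $\omega(\theta')=o(|\theta'-\theta|)$ along good points.

The same argument applies to $-\Gamma$, for which (6) holds without the terms in $M$ and $K$, by convexity. So, at almost every $\theta$, $\nabla F$ has a first-order expansion along good points, with a symmetric matrix. Since $\partial F$ can be computed from good points alone, statement 2 follows.

**Step 5: statement 3.** Let $d=k=n=1$. Let $\psi$ be continuous, equal to $4j$ on $[4j,4j+2]$ for each integer $j$, and affine between these intervals. Put
$$g_\theta(z)=\psi(z)+\operatorname{dist}(z+\theta,2\mathbb Z).$$
Both $\psi$ and $\operatorname{dist}(\cdot,2\mathbb Z)$ are piecewise linear with bounded slopes and corners at integers. They are therefore differences of convex functions of quadratic growth, which gives Assumption 1(a). The slope in $\theta$ is $\pm1$, with boundedly many changes on any given ball, which gives (b).

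For $j\ge1$, let $\delta_j=2^{-j^3}$, and let $m_j$ be proportional to $e^{-j^2}$ with $\sum m_j=1$. Let $p$ spread mass $m_j$ uniformly over $\delta_j\mathbb Z\cap[4j,4j+2)$, so that all exponential moments are finite. With $\mathbb P_r=\mathbb P_0$, we claim that
$$F(\theta)=\sum_jm_j\operatorname{dist}(\theta,\delta_j\mathbb Z).$$
The upper bound holds because the image of the $j$th block is $\delta_j$-periodic in $\theta$ and its points move at unit speed. For the lower bound, use the critic equal to $\operatorname{dist}(\cdot,\delta_j\mathbb Z)$ on $[4j,4j+1]$ and zero elsewhere.

Given $\theta$ and $j$, choose $t\in\delta_j\mathbb Z$ with $\theta\in[t,t+\delta_j]$. Terms of index less than $j$ are affine on this interval. Terms of larger index vanish at its endpoints and midpoint. Hence
$$F(t)-2F(t+\delta_j/2)+F(t+\delta_j)=-m_j\delta_j.$$
A second-order expansion at $\theta$ would make this $O(\delta_j^2)$, but $m_j/\delta_j\to\infty$. In one dimension, statement 1 implies such expansions almost everywhere, so it fails too. ∎

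### Proof of Corollary 1

Fix $B$. By induction, each layer's output is bounded by $C(1+|z|)$ and is $C(1+|z|)$-Lipschitz in $\theta\in B$. The listed operations are piecewise analytic, and this class is closed under composition. This proves part 2.

For part 1, let $\mathcal C$ be the vector space of scalar functions that satisfy Assumption 1(a) for some $C$. It contains the coordinates of $(\theta,z)$. Let $u_i=a_i-b_i$ be finitely many elements of $\mathcal C$, and let $\Phi$ be convex with polynomial growth. On the range of $u$ over $B\times\{|z|<R\}$, $\Phi$ is a supremum of affine functions whose slopes are bounded by some $\Lambda=e^{C'R}$. Hence
$$\Phi(u)+\Lambda\sum_i(a_i+b_i)$$
is a supremum of convex functions, and $\Phi(u)\in\mathcal C$.

Products and maxima are differences of such functions $\Phi$. So is each listed nonlinearity, being a multiple of ReLU plus a function with Lipschitz derivative. This proves (a).

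For (b), fix $z$, $y$ and all parameters except the output bias. The biases for which $\theta\in B$ and $|g_\theta(z)-y|<s$ form a set of diameter at most $2s$. With a final tanh, the diameter is at most $2se^{C'(1+|z|)}$, since $\tanh'(t)\ge e^{-2|t|}$. Fubini's theorem gives (b). ∎

### Two lemmas for Theorem 2

**Lemma 1.** *Under Assumption 2, fix $\theta$ and write $x=g_\theta$ and $A=D_zx$.*

1. *Almost every $z$ has an open neighborhood $O$ on which $x$ is a smooth submersion onto an embedded submanifold $x(O)$, possibly a point.*
2. *If $\theta_j\to\theta$, then $D_zg_{\theta_j}\to A$ almost everywhere.*
3. *For an optimal pair $(\gamma,f)$, the field in (1) satisfies $A^\top\xi=\nabla(f\circ x)$ $\gamma$-almost everywhere.*

*Proof.* Cover $\{\theta\}\times\mathbb R^k$ by countably many products of balls on which $g$ has finitely many analytic pieces $g^i$, and work in one of them. Discard the zero sets of those differences $g^i_\theta-g^l_\theta$ that do not vanish identically. Discard also the sets on which some $D_zg^i_\theta$ has less than its maximal rank. By analyticity, these sets are closed and null.

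At a remaining $z$, all pieces that agree with $g$ at $(\theta,z)$ have the same restriction $g^i_\theta$. By continuity, only these pieces are used near $(\theta,z)$. Thus $x$ is analytic and of constant rank near $z$, and the constant rank theorem gives part 1.

Discard the corresponding null sets for all $\theta_j$ as well. For large $j$, $D_zg_{\theta_j}(z)$ equals $D_zg^i_{\theta_j}(z)$ for one of the pieces just described. This gives part 2.

Part 3 is the definition of $\tau_f$ where $x(z)=y$. At almost every other $(z,y)$, the nonnegative function $z'\mapsto|x(z')-y|-f(x(z'))+f(y)$ vanishes at $z$. It is differentiable there because $p$ has a density, so its gradient is zero. ∎

**Lemma 2.** *Let $\mu_j\to\mu$ weakly, where the $\mu_j$ are nonnegative measures on $\mathbb R^k\times\mathbb R^n$ with marginals at most $p$ and $\mathbb P_r$. Then $\mu_j(S\times S')\to\mu(S\times S')$ for all Borel sets $S,S'$. Also,*
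$$\int a(z)b(z,y)\,d\mu_j\to\int a(z)b(z,y)\,d\mu$$
*whenever $a\in L^1(p)$ and $b$ is bounded, Borel and $\mu$-almost everywhere continuous.*

*Proof.* Approximate $a$ and $\mathbf 1_S$ in $L^1(p)$, and $\mathbf 1_{S'}$ in $L^1(\mathbb P_r)$, by bounded continuous functions, with values in $[0,1]$ for the indicators. The marginal bounds make the errors uniform in $j$. ∎

### Proof of Theorem 2

The loss is locally Lipschitz by Assumption 2(b). Fix $\theta$. Let $\theta_j=\theta+t_jh_j$ with $t_j\downarrow0$ and $h_j\to h$. Let $G_j$ be a transport gradient at $\theta_j$, built from $\gamma_j,f_j,J_j,\xi_j$, and put
$$q_j=\frac{F(\theta_j)-F(\theta)}{t_j}.$$
Steps 1–5 show that, along a subsequence, $q_j$ and $\langle G_j,h_j\rangle$ tend to a common limit that depends only on $\theta$ and $h$.

**Step 1: setup.** Write $x=g_\theta$, $x_j=g_{\theta_j}$ and $v_j=(x_j-x)/t_j$. Piecewise $C^1$ maps are locally Lipschitz and semismooth [19, Section 7.4]. Hence both $v_j(z)$ and $J_j(z)h_j$ tend to the directional derivative $v(z)$ of $g$ at $(\theta,z)$ along $(h,0)$. Both are bounded by a constant times $L(z)$, where for $J_j$ we use the continuity of $L$. So both converge in $L^1(p)$.

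Normalize $f_j(0)=0$. After passing to a subsequence, $\gamma_j\to\gamma$ weakly and $f_j\to f$ locally uniformly. The pair $(\gamma,f)$ is optimal at $\theta$, by lower semicontinuity of the cost and dominated convergence.

Put
$$\ell=|x(z)-y|,\qquad\Delta=\{\ell=0\},\qquad e=(x(z)-y)/\ell,\qquad u_j=x_j(z)-y,$$
with $e=0$ on $\Delta$. Let $\pi=\pi_z$ be the orthogonal projection onto $T(z)^\perp$. For any optimal pair $(\gamma',f')$ at $\theta$, define
$$\eta_{f'}=\tau_{f'}+\sqrt{1-|\tau_{f'}|^2}\,\frac{\pi v}{|\pi v|},\qquad H(\gamma',f')=\int_{\Delta^c}\langle e,v\rangle\,d\gamma'+\int_\Delta\langle\eta_{f'},v\rangle\,d\gamma'.$$
The second term of $\eta_{f'}$ is taken to be zero where $\pi v=0$. Thus $|\eta_{f'}|\le1$, with equality where $\pi v\ne0$.

**Step 2: an upper bound.** The functions $d_j=(f_j\circ x_j-f_j\circ x)/t_j$ are bounded by $|v_j|$. We may therefore assume that they converge weakly in $L^1(p)$ to some $d_\infty$. For $w\in\mathbb Q^k$,
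$$d_j(z)\le\frac{f_j(x(z+t_jw))-f_j(x(z))}{t_j}+\Big|v_j(z)-\frac{x(z+t_jw)-x(z)}{t_j}\Big|.$$

On bounded sets, the first term is uniformly bounded and converges in distributions to $\langle\nabla(f\circ x),w\rangle=\langle\tau_f,Aw\rangle$. It therefore converges weak-* in $L^\infty$. The second term converges to $|v-Aw|$ in $L^1(p)$ on bounded sets. Since $p$ has a density, we get, $p$-almost everywhere,
$$d_\infty\le\inf_w\big(\langle\tau_f,Aw\rangle+|v-Aw|\big)=\langle\tau_f,v\rangle+\sqrt{1-|\tau_f|^2}\,|\pi v|=\langle\eta_f,v\rangle.$$

For any optimal plan $\gamma'$ at $\theta$, we have $t_jq_j=\int(f_j(x_j)-f_j(y)-\ell)\,d\gamma'$. The integrand equals $t_jd_j$ on $\Delta$. Off $\Delta$ it is at most $|u_j|-\ell$, and $(|u_j|-\ell)/t_j\to\langle e,v\rangle$ with domination by a multiple of $L$. Hence
$$\limsup q_j\le H(\gamma',f).\tag{7}$$

**Step 3: short transport segments are almost tangent.** If $\gamma\{\ell=r\}=0$, the restrictions of $\gamma_j$ to $\{\ell\le r\}$ converge weakly to that of $\gamma$. A diagonal argument gives $r_j\to0$, with $r_j/t_j\to\infty$, such that
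$$\alpha_j:=\gamma_j|_{\{\ell\le r_j\}}\to\gamma|_\Delta,\qquad\beta_j:=\gamma_j-\alpha_j\to\gamma|_{\Delta^c}.$$

Fix any optimal critic $f'$ at $\theta$. Define
$$\varepsilon(z,y)=\frac{|\pi(x-y)|+|f'(x)-f'(y)-\langle\tau_{f'},x-y\rangle|}{\ell},$$
with $\varepsilon=0$ on $\Delta$. Then $0\le\varepsilon\le3$. We claim that
$$\int\varepsilon\,d\alpha_j\to0.\tag{8}$$

Take $O$ as in Lemma 1, and let $N=x(O)$. By Lemma 2,
$$\alpha_j(O\times N^c)\to\gamma|_\Delta(O\times N^c)=0.$$
For almost every $z\in O$, the function $f'\circ x$ is differentiable at $z$. Composing it with a local section of the submersion through $z$ shows that $f'|_N$ is differentiable at $x(z)$, with gradient $\tau_{f'}(z)$. Also, $T(z)$ is the tangent space of $N$ there. Consequently,
$$\sup\{\varepsilon(z,y):y\in N,\ |y-x(z)|\le r_j\}\to0.$$
Dominated convergence gives $\int_{O\times N}\varepsilon\,d\alpha_j\to0$. Finitely many such sets $O$ cover all but an arbitrarily small $p$-mass, which proves (8).

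**Step 4: a lower bound with a remainder.** Write $\eta=\eta_{f'}$. Since $\eta-\tau_{f'}$ is normal to $T(z)$ and has norm at most one,
$$|f'(x)-f'(y)-\langle\eta,x-y\rangle|\le\varepsilon\ell.\tag{9}$$
By (8), we can choose $R_j\to\infty$ with $R_jt_j\le r_j$ and $R_j\int\varepsilon\,d\alpha_j\to0$. Split $\alpha_j=\alpha_j^1+\alpha_j^2$, where $\alpha_j^1$ is the restriction to $\{\ell\le R_jt_j\}$.

The slack $\sigma=\ell-f'(x)+f'(y)$ is nonnegative, and
$$\int\sigma\,d\gamma_j=\int\ell\,d\gamma_j-F(\theta)=O(t_j).$$
Off $\Delta$, (9) gives $|e-\eta|^2\le2(1-\langle\eta,e\rangle)\le2(\sigma/\ell+\varepsilon)$. Thus $\int|e-\eta|^2d\alpha_j^2\le O(1/R_j)+o(1)$. Truncating $v\in L^1(p)$, we deduce that
$$\int|v|\,|e-\eta|\,d\alpha_j^2\to0.\tag{10}$$

Now $t_jq_j=\int(|u_j|-f'(x)+f'(y))\,d\gamma_j$, and $u_j=x-y+t_jv_j$. Where $\ell>R_jt_j$, the integrand is at least $|u_j|-\ell\ge t_j\langle e,v_j\rangle$. Elsewhere, by (9), it is at least
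$$|u_j|-\langle\eta,u_j\rangle+t_j\langle\eta,v_j\rangle-R_jt_j\varepsilon.$$
Replace $v_j$ by $v$, use (10), and apply Lemma 2 to $\alpha_j$ and $\beta_j$. We obtain
$$q_j\ge H(\gamma,f')+\delta_j+o(1),\qquad\delta_j:=\frac1{t_j}\int\big(|u_j|-\langle\eta,u_j\rangle\big)\,d\alpha_j^1\ge0.\tag{11}$$

Taking $\gamma'=\gamma$ in (7) and $f'=f$ in (11) gives
$$q_j\to H(\gamma,f),\qquad\delta_j\to0\quad\text{for }f'=f.\tag{12}$$
For general $\gamma'$ and $f'$, the same bounds give $H(\gamma,f')\le H(\gamma,f)\le H(\gamma',f)$. The limit is therefore the saddle value of $H$, which depends only on $\theta$ and $h$.

**Step 5: convergence of the gradients.** From now on, $f'=f$. Since $|\xi_j|\le1$,
$$\langle G_j,h_j\rangle=\int\langle\xi_j,v\rangle\,d\gamma_j+o(1).$$
We split this integral according to whether $z$ lies in $E=\{z:\pi v=0\}$.

*Tangential velocities.* On $E$, write $v=Aw$ with $w(z)$ measurable. Let $A_j=D_zx_j$. By part 3 of Lemma 1, applied at $\theta_j$,
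$$\langle\xi_j,v\rangle=\langle\nabla(f_j\circ x_j),w\rangle+\langle\xi_j,(A-A_j)w\rangle.$$
Restrict first to $\{z\in E:|z|,|w|\le R\}$. The functions $f_j\circ x_j$ are locally equi-Lipschitz and converge locally uniformly to $f\circ x$, so their gradients converge weak-*. The last term tends to zero in integral, by part 2 of Lemma 1 and bounded convergence.

The rest of $E$ contributes at most its integral of $|v|$ against $p$, which vanishes as $R\to\infty$. Hence
$$\int_{z\in E}\langle\xi_j,v\rangle\,d\gamma_j\to\int_E\langle\tau_f,v\rangle\,dp.$$
By part 3 of Lemma 1, applied at $\theta$, this is the contribution of $E$ to $H(\gamma,f)$.

*Other velocities.* Where $\ell>R_jt_j$, we have
$$|\xi_j-e|\le2\min(1,t_j|v_j|/\ell)\le2\min(1,|v_j|/R_j).$$
This also holds if $u_j=0$, since then $t_j|v_j|=\ell$. Thus we may replace $\xi_j$ by $e$ under $\beta_j$, at a cost $o(1)$. By (10), we may likewise replace it by $\eta$ under $\alpha_j^2$.

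It remains to treat $\alpha_j^1$. For $z\notin E$ we have $|\eta|=1$, so
$$|u_j|-\langle\eta,u_j\rangle=\tfrac12|u_j|\,|\xi_j-\eta|^2.$$
Moreover, where $\ell\le R_jt_j$,
$$|u_j|/t_j\ge|\pi u_j|/t_j\ge|\pi v|-|v_j-v|-R_j\varepsilon.$$
Together with (12), these give
$$\int_{z\notin E}|\pi v|\,|\xi_j-\eta|^2\,d\alpha_j^1\le2\delta_j+4\int\big(|v_j-v|+R_j\varepsilon\big)\,d\alpha_j\to0.$$

Apply Cauchy–Schwarz on $\{|v|^2\le R|\pi v|\}$, and bound $|\xi_j-\eta|$ by $2$ on the rest of $E^c$. Letting $j\to\infty$ and then $R\to\infty$ shows that $\int_{z\notin E}|v||\xi_j-\eta|\,d\alpha_j^1\to0$. So we may replace $\xi_j$ by $\eta$ under $\alpha_j^1$ too.

By Lemma 2, the integral over $z\notin E$ tends to the contribution of $E^c$ to $H(\gamma,f)$. We conclude that $\langle G_j,h_j\rangle\to H(\gamma,f)$.

**Step 6: statements 1–3.** The original sequence was arbitrary. Thus $F$ has all one-sided directional derivatives, and (2) holds with transport gradients in place of $\mathcal D$. The estimate passes to limits by continuity of $F$, and then to convex combinations. This proves (2).

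Let $\theta\in S_m$. The set $\mathcal D(\theta)-\mathcal D(\theta)$ contains a centered ball of rational radius $\rho>0$ in some $m$-dimensional subspace $V_\theta$. Choose $V$ from a fixed countable dense family of such subspaces, so that the orthogonal projections satisfy $\|P_V-P_{V_\theta}\|\le1/4$. Choose a rational $\delta>0$ such that the left side of (2) is at most $\rho|h|/8$ for $|h|\le\delta$.

Suppose $\theta$ and $\theta'=\theta+h$ receive the same label $(\rho,V,\delta)$, with $|h|\le\delta$. Then $\langle G-G',h\rangle\le\rho|h|/4$ for all $G,G'\in\mathcal D(\theta')$. Hence $|P_{V_{\theta'}}h|\le|h|/4$, and so $|P_Vh|\le|h|/2$. A set of diameter at most $\delta$ with a common label therefore lies in a Lipschitz graph over $V^\perp$. This proves the covering claim.

Outside $S_1$, $\mathcal D(\theta)$ is a single point. By (2), the closed graph and local boundedness, $F$ is differentiable there with that gradient. Since $S_1$ is null, it follows that $\partial F\subset\mathcal D$ everywhere. This proves statements 1 and 2.

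For statement 3, let $\phi(t)=F(\theta(t))$ and fix $\kappa>0$. Consider the times at which $\dot\theta$ and $\dot\phi$ exist and some $G_t\in\mathcal D(\theta(t))$ satisfies
$$|\dot\phi(t)-\langle G_t,\dot\theta(t)\rangle|>\kappa.$$
Suppose there are uncountably many. By separability, we can find such times $s_j\to t$, with $s_j\ne t$, for which $\dot\theta(s_j)\to\dot\theta(t)$ and $\dot\phi(s_j)\to\dot\phi(t)$. Apply (2) at $\theta(t)$ with $h=\theta(s_j)-\theta(t)$, and divide by $s_j-t$. This gives $\langle G_{s_j},\dot\theta(t)\rangle\to\dot\phi(t)$, contradicting the choice of $G_{s_j}$. Both $\theta$ and $\phi$ are absolutely continuous, so statement 3 follows.

**Step 7: statement 4.** Build a Cantor set $\Sigma\subset[0,1]$ of measure $1/2$ by removing, at stage $j\ge1$, an interval of length $4^{-j}$ from the middle of each remaining interval. Let $b_j(z)\in\{0,1\}$ record the side on which $z\in\Sigma$ falls at stage $j$. Under normalized Lebesgue measure on $\Sigma$, these are independent fair bits.

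Each $b_j$ has a smooth 2-periodic extension whose $m$th derivative is $O_m(4^{jm})$. With $s_j=2^{-j^2}$, the function $c=\sum s_jb_j$ is therefore $C^\infty$. Let $\chi$ be smooth and bounded, equal to $1$ on $[0,1]$ and to $-1$ on $[2,3]$. Put
$$g_\theta(z)=c(z)+\theta\chi(z),$$
let $p$ be uniform on $\Sigma\cup(\Sigma+2)$, and let $\mathbb P_r=\mathbb P_0$. Then $F(0)=0$, and $\mathbb P_t$ is the law of $\sum s_ib_i\pm t$ with an independent fair sign.

The laws of $s_jb_j$ and $s_jb_j\pm s_j$ are at distance $s_j/2$. Adding an independent variable does not increase $W$, so $F(s_j)\le s_j/2$.

Now let $t_j=\sqrt{s_js_{j+1}}$. The values of $\sum_{i\le j}s_ib_i$ are at least $s_j/2$ apart, and the remaining sum is at most $2s_{j+1}$. Using the distance to this finite set of values as a critic gives $F(t_j)\ge t_j-4s_{j+1}=(1-o(1))t_j$ for large $j$. Thus $F$ has no right derivative at $0$. ∎

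### Proof of Corollary 2

Write the update as $\theta_{i+1}=\theta_i-\lambda_i(G_i+N_i)$, where $G_i\in\mathcal D(\theta_i)$ and $N_i$ has conditional mean zero. The conditional variance is bounded while $\theta_i$ stays in a fixed ball. By stopping and martingale convergence, $\sum\lambda_iN_i$ converges almost surely on the event that the iterates are bounded.

We use the following consequence of [20, Proposition 1.3, Lemma 3.5 and Theorem 3.6]. Let $\mathcal D$ be locally bounded, with closed graph and nonempty compact convex values. Suppose such a recursion is bounded, $\lambda_i\to0$, $\sum\lambda_i=\infty$, and $\sum\lambda_iN_i$ converges. Then every point of its accumulation set $\Omega$ lies on a solution of $\dot\theta\in-\mathcal D(\theta)$ that stays in $\Omega$. The growth condition in [20] is met by modifying $\mathcal D$ outside a large ball.

Start such a solution at a minimizer $\theta^*$ of $F$ on the compact set $\Omega$. By Theorem 2, $\frac d{dt}F(\theta(t))=-|\dot\theta(t)|^2$ almost everywhere. The loss cannot fall below $F(\theta^*)$ in $\Omega$, so the solution is constant for positive times. Hence $0\in\mathcal D(\theta^*)$. ∎
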